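\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mydef}{Definition}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mycorollary}{Corollary}
\newtheorem{myexample}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Learning without Recall by Killed Random Walks\\ on Countable Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents who repeatedly apply Bayes' rule to a private signal and the belief of one randomly chosen neighbor. On a finite strongly connected network, global identifiability is known to give almost-sure learning. We treat all finite or countably infinite strongly connected networks, with strictly positive likelihoods and an identifiable true state. Given a false state, kill the neighbor-selection walk at each agent at $\beta$ times her Chernoff information, and let $\beta^*$ be the critical multiplier for a finite expected lifetime. Suppose that the agents share a Chernoff optimizer and satisfy a variance condition, as with identical sensors or Gaussian shifts. We prove that almost surely every agent rejects the false state if $\beta^*<1$, and none does if $\beta^*>1$. Under the variance condition alone we locate the threshold within a factor of two. An example shows that there the outcome can depend on correlations among the agents' choices. If only finitely many agents are informative, almost-sure learning is equivalent to positive recurrence of the walk. On every positive recurrent network, the known formula for the exponential rate holds almost surely without moment assumptions.
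\end{abstract}

\section{Introduction \& Background}

In social learning, agents who cannot identify an unknown state from their own observations try to do so by exchanging beliefs. Non-Bayesian rules make the exchange tractable, and their consistency and speed are well studied \cite{JMST,NOU,LJS,MRS}. Later work covers random networks \cite{PFT,Baj} and heterogeneous, time-varying aggregation \cite{ORC}. These results all concern a finite population. Infinite populations have been studied for rational agents who receive one signal each \cite{MST}, which is a different problem.

Rahimian, Shahrampour and Jadbabaie \cite{RSJ} introduced \emph{gossip without recall}, where an agent takes the belief of a random neighbor as her prior at every step. They observed that a belief then consists of the signals found along a backward random walk. Their main theorem says that, on a finite strongly connected network with a globally identifiable truth, all agents learn almost surely. The rate is the average of the agents' relative entropies under the stationary distribution of the walk. The closest later work is by \.{I}nan, Kayaalp, Telatar and Sayed \cite{IKTS}. Still for finite networks, they allow general signals with finite relative entropies and a weight on one's own belief, and they derive large deviations for pure replacement. The finite theory suggests that learning only requires the walk to meet informative agents infinitely often. However, the walk is drawn afresh at every time, so this property directly gives only convergence in probability. We show that on infinite networks it does not give almost-sure convergence.

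In this paper, we extend the theorem of \cite{RSJ} to countable networks and prove a converse. We assume strong connectivity, identifiability and strictly positive likelihoods. We assume nothing about degrees, reversibility, recurrence or aperiodicity, and both signals and choices may be correlated across agents. The deciding quantity is the expected lifetime of a walk killed according to Chernoff information. For signals with a common Chernoff optimizer and a variance bound, Theorem~\ref{thm:main} gives the exact threshold on every network, leaving out only the critical value. With the variance bound alone it gives the threshold within a factor of two. Example~\ref{ex:gap} shows that in this wider class the selection probabilities and individual likelihoods do not determine the outcome. Theorem~\ref{thm:rate} proves the rate formula on all positive recurrent networks. The converse also bears on large finite systems. In a locally finite graph, a belief at time $t$ involves only agents within distance $t$. Failure on the infinite graph therefore means that an agent's settling time diverges along growing finite pieces of it.

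Several tools are borrowed. The backward walks are those of voter model duality \cite{HL}, and an informative agent resembles a zealot \cite{Mob}. The matrix that describes our killed walk is the tilted matrix used in \cite{IKTS}. The rate proof uses the bridge graph of Baccelli, Haji-Mirsadeghi and Murphy \cite{BHM}. Its null recurrent version was studied in \cite{BHK}, where finiteness of the sets of descendants is a structural counterpart of our result for finitely many informative agents. The converse uses a network version of Lindley's process \cite{Lin}. It extends the classical fact that a random walk drifting to $+\infty$ has ascending ladder times of finite mean \cite[Ch.~XII]{Fel}. The main new step is an almost-supermartingale that gives such a conclusion for infinitely many coalescing walks, however they are coupled.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} derives the threshold and then the rate, and ends with two examples. Section~\ref{sec:end} concludes.

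\section{The Model}\label{sec:model}

\paragraph*{Notation} The agents form a finite or countably infinite set $\mathcal V$. The matrix $P=[p_{i,j}]$ is row stochastic, and $p_{i,j}$ is the probability that $i$ consults $j$, who may be $i$ herself. The network is strongly connected, meaning that $P$ is irreducible. We write $\one_{\mathcal A}$ for an indicator and $\one$ for the constant function.

\paragraph*{The Environment} The state space $\Theta$ is finite and the common prior $\nu$ has full support. In state $\hat\theta$, the signal of agent $i$ has a strictly positive density $\ell_i(\cdot\mid\hat\theta)$ with respect to a $\sigma$-finite measure on her signal space. All probabilities are conditional on the true state $\theta$. We assume \emph{global identifiability}: for each $\check\theta\ne\theta$, some agent has different signal distributions under $\theta$ and $\check\theta$. Such an agent is called \emph{informative} about $\check\theta$.

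\paragraph*{Signals and Choices} At time $t$, agent $i$ observes $s_{i,t}$ and chooses $\sigma_{t,i}$, with $\PP\{\sigma_{t,i}=j\}=p_{i,j}$. The pairs of vectors $\omega_t=(s_t,\sigma_t)$ are i.i.d.\ over time, and $s_t$ is independent of $\sigma_t$. The coordinates within each vector may be arbitrarily dependent. For convenience we index $\omega_t$ by all $t\in\mathbb Z$, and we let $\mathcal F_t$ be generated by $\omega_r$, $r\le t$.

\paragraph*{Beliefs} With $\mu_{i,-1}=\nu$, the rule of \cite{RSJ} is
\begin{equation}\label{eq:rule}
\mu_{i,t}(\hat\theta)=\frac{\mu_{\sigma_{t,i},t-1}(\hat\theta)\,\ell_i(s_{i,t}\mid\hat\theta)}{\sum_{\tilde\theta\in\Theta}\mu_{\sigma_{t,i},t-1}(\tilde\theta)\,\ell_i(s_{i,t}\mid\tilde\theta)},\qquad t\ge0 .
\end{equation}
Agent $i$ \emph{learns} if $\mu_{i,t}(\theta)\to1$.

\section{Gossip without Recall on Countable Networks: The Lifetime of a Killed Walk}\label{sec:main}

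Fix a false state $\check\theta$, which we suppress from the notation, and put
\[
\xi_{i,t}=\log\frac{\ell_i(s_{i,t}\mid\theta)}{\ell_i(s_{i,t}\mid\check\theta)},\qquad
S_{i,t}=\log\frac{\mu_{i,t}(\theta)}{\mu_{i,t}(\check\theta)}-\log\frac{\nu(\theta)}{\nu(\check\theta)} .
\]
We write $\xi_i$ for a generic copy of $\xi_{i,t}$, and note that $\EE e^{-\xi_i}=1$. Agent $i$ \emph{rejects} $\check\theta$ if $S_{i,t}\to\infty$. She learns exactly when she rejects every false state.

By \eqref{eq:rule}, $S_{i,t}=\xi_{i,t}+S_{\sigma_{t,i},t-1}$ and $S_{i,-1}=0$. As in \cite{RSJ}, follow the choices backward from $(i,t)$:
\[
X^{i,t}_0=i,\qquad X^{i,t}_{n+1}=\sigma_{t-n,X^{i,t}_n},\qquad Y^{i,t}_n=\sum_{m<n}\xi_{X^{i,t}_m,\,t-m}.
\]
Iterating the recursion gives
\begin{equation}\label{eq:walk}
S_{i,t}=Y^{i,t}_n+S_{X^{i,t}_n,\,t-n}\quad(0\le n\le t+1),\qquad\text{so}\quad S_{i,t}=Y^{i,t}_{t+1}.
\end{equation}
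The law of $(X^{i,t}_n,Y^{i,t}_n)_{n\ge0}$ does not depend on $t$, and we denote it by $\PP_i$. Under $\PP_i$, $X$ is a Markov chain with matrix $P$. Given $X$, the increments of $Y$ are independent, with the laws of $\xi_{X_0},\xi_{X_1},\dots$. The first $n$ steps from $(i,t)$ are independent of $\mathcal F_{t-n}$.

\paragraph*{Killing the Walk} For $\lambda\in[0,1]$ let
\[
c_j(\lambda)=-\log\EE e^{-\lambda\xi_j},\qquad C_j=\max_{\lambda\in[0,1]}c_j(\lambda).
\]
Thus $C_j$ is the Chernoff information of agent $j$ \cite{Che}, and it is positive exactly when she is informative. The function $c_j$ is concave and continuous, is smooth on $(0,1)$, and vanishes at $0$ and $1$. It therefore has a maximizer $\lambda_j\in(0,1)$, and $c_j(1/2)\ge C_j/2$. Tilt the law of $\xi_j$ by the density $\exp(C_j-\lambda_j\xi_j)$. Under the tilted law, $\xi_j$ has mean $c_j'(\lambda_j)=0$ and finite variance $v_j:=-c_j''(\lambda_j)$.

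For $\psi:\mathcal V\to[0,\infty)$, kill the walk with probability $1-e^{-\psi_j}$ at each visit to $j$. Its transition matrix, Green function and expected lifetime are
\[
Q_\psi=\operatorname{diag}(e^{-\psi})P,\qquad G_\psi=\sum_{n\ge0}Q_\psi^n,\qquad
Z_i(\psi)=\sum_jG_\psi(i,j)=\sum_{n\ge0}\EE_i\exp\Big(-\sum_{m<n}\psi_{X_m}\Big).
\]
Since $Z_i\ge e^{-\psi_i}p_{i,j}Z_j$, finiteness of $Z_i(\psi)$ does not depend on $i$, and we often omit the index. If $\psi\not\equiv0$, then every $G_\psi(i,j)$ is finite, because from $j$ the walk has a positive chance of being killed before it returns. Define the \emph{critical multiplier}
\begin{equation}\label{eq:beta}
\beta^*=\inf\{\beta>0:\ Z(\beta C)<\infty\}\in[0,\infty].
\end{equation}

By \eqref{eq:walk},
\begin{equation}\label{eq:laplace}
\EE e^{-\lambda S_{i,t}}=\EE_i\exp\Big(-\sum_{m\le t}c_{X_m}(\lambda)\Big).
\end{equation}
If $Z(c(\lambda))<\infty$, these expectations are summable in $t$, so $\sum_te^{-\lambda S_{i,t}}<\infty$ almost surely. Hence
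\begin{equation}\label{eq:suff}
Z(c(\lambda))<\infty\ \text{ for some }\lambda\in(0,1)\quad\Longrightarrow\quad\text{almost surely, all agents reject }\check\theta .
\end{equation}
The converse takes three steps. We show that one agent's failure spreads to everyone, that rejection forces a sequential test to have finite mean duration, and that this duration dominates the lifetime of a killed walk.

\paragraph*{Failure Spreads} We claim that, almost surely,
\begin{equation}\label{eq:spread}
\liminf_{t\to\infty}S_{j,t}<\infty\ \text{ for some }j\quad\Longrightarrow\quad\liminf_{t\to\infty}S_{i,t}=-\infty\ \text{ for all }i .
\end{equation}
Fix $i,j$ and integers $K,L\ge0$. Since $\EE e^{-\xi_m}=1$, every agent $m$ has $\PP\{\xi_m\le0\}>0$, and an informative agent has $\PP\{\xi_m\le-\delta\}>0$ for some $\delta>0$. There are paths from $i$ to $j$ that visit a given informative agent arbitrarily often. So for some $n\ge1$,
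\[
\eta:=\PP_i\{X_n=j,\ Y_n\le-K-L\}>0 .
\]
Let $\mathcal E_r$ be the event that $S_{i,u}\le-L$ for some $u\ge r$. By \eqref{eq:walk}, for $t\ge r$,
\[
\PP\{\mathcal E_r\mid\mathcal F_t\}\ge\PP\{S_{i,t+n}\le-L\mid\mathcal F_t\}\ge\eta\,\one_{\{S_{j,t}\le K\}} .
\]
By L\'evy's zero--one law, the left side tends to $\one_{\mathcal E_r}$. Thus, almost surely, if $S_{j,t}\le K$ infinitely often then every $\mathcal E_r$ occurs. There are countably many choices of $i,j,K,L$, and \eqref{eq:spread} follows.

\paragraph*{Rejection Forces a Fast Sequential Test} For $K\ge0$ let $\tau_K=\inf\{n:Y_n>K\}$. This is the duration of a one-sided sequential likelihood ratio test performed along the walk. We claim that
\begin{equation}\label{eq:nec}
\PP\{\text{all agents reject }\check\theta\}>0\quad\Longrightarrow\quad\EE_o\tau_K<\infty\ \text{ for all }o\in\mathcal V,\ K\ge0 .
\end{equation}
Fix $o$ and $K$. For $t\ge-1$ and $n\ge0$ define
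\[
W_{j,t}=\max_{0\le m\le t+1}Y^{j,t}_m,\qquad I_t=\one_{\{W_{o,t}\le K\}},\qquad\alpha_n=\PP_o\{\tau_K>n\}.
\]
Then $W_{j,t}\ge S_{j,t}$ and $W_{j,-1}=0$. Splitting the walk from $(o,t+n)$ after $n$ steps gives
\[
W_{o,t+n}=\max\Big\{\max_{m\le n}Y^{o,t+n}_m,\ \ Y^{o,t+n}_n+W_{X^{o,t+n}_n,\,t}\Big\}.
\]
These $n$ steps are independent of $\mathcal F_t$, so
\begin{equation}\label{eq:term}
\alpha_n-\EE\{I_{t+n}\mid\mathcal F_t\}=\PP_o\{\tau_K>n,\ Y_n+w_{X_n}>K\}\Big|_{w=W_{\cdot,t}}\ \ge0 .
\end{equation}
Consider the nonnegative process
\[
M_t=\sum_{n\ge0}\big(\alpha_n-\EE\{I_{t+n}\mid\mathcal F_t\}\big).
\]
Taking $w=0$ in \eqref{eq:term} shows that $M_{-1}=0$. All terms in the next computation are nonnegative, so the sums may be rearranged:
\begin{align*}
\EE\{M_{t+1}\mid\mathcal F_t\}&=\sum_{n\ge0}(\alpha_n-\alpha_{n+1})+\sum_{n\ge1}\big(\alpha_n-\EE\{I_{t+n}\mid\mathcal F_t\}\big)\\
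&\le1+M_t-(1-I_t)=M_t+I_t .
\end{align*}
In particular $\EE M_t\le t+1$. The Robbins--Siegmund theorem \cite{RS} states that nonnegative adapted processes satisfying $\EE\{M_{t+1}\mid\mathcal F_t\}\le M_t+I_t$ have the following property: almost surely on $\{\sum_tI_t<\infty\}$, $M_t$ converges to a finite limit.

On the event that all agents reject $\check\theta$, we have $W_{j,t}\to\infty$ for every $j$. On that event $\sum_tI_t<\infty$, and by bounded convergence the right side of \eqref{eq:term} tends to $\alpha_n$ for each $n$. Fatou's lemma then gives, almost surely on that event,
\[
\EE_o\tau_K=\sum_{n\ge0}\alpha_n\le\lim_{t\to\infty}M_t<\infty .
\]
This proves \eqref{eq:nec}. The joint law of the different walks played no part.

\paragraph*{The Duration of the Test} Fix $K\ge1$ and $n$, condition on the path $X$, and set
\[
\Gamma=\sum_{m<n}C_{X_m},\qquad V=\sum_{m<n}v_{X_m},\qquad R=\sum_{m<n}\lambda_{X_m}(Y_{m+1}-Y_m),\qquad\mathcal E=\{\tau_K>n\}.
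\]
Let $\tilde\PP$ have density $e^{\Gamma-R}$ with respect to the conditional law. Under $\tilde\PP$ the first $n$ increments are independent and centered, with $\tilde\EE Y_n^2=V$ and $\tilde\EE R^2\le V$. Off $\mathcal E$ we have $K-Y_{n\wedge\tau_K}<0$. Optional stopping and the Cauchy--Schwarz inequality therefore give
\[
K=\tilde\EE\{K-Y_{n\wedge\tau_K}\}\le\tilde\EE\{(K-Y_n)\one_{\mathcal E}\}\le\sqrt{(K^2+V)\,\tilde\PP(\mathcal E)} .
\]
Thus $\tilde\PP(\mathcal E)\ge K^2/(K^2+V)\ge e^{-V/K^2}$, which is Marshall's inequality \cite{Mar}. It follows that
\[
|\tilde\EE\{R\mid\mathcal E\}|\le\sqrt{V/\tilde\PP(\mathcal E)}\le\sqrt{V+V^2/K^2}\le V/K+K/2 .
\]
Undoing the tilt and applying Jensen's inequality conditionally on $\mathcal E$, we obtain
\begin{equation}\label{eq:tilt}
\PP_o\{\tau_K>n\mid X\}=e^{-\Gamma}\,\tilde\PP(\mathcal E)\,\tilde\EE\{e^R\mid\mathcal E\}\ge\exp\Big(-\frac K2-\Gamma-\frac{2V}{K}\Big).
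\end{equation}
The bounds \eqref{eq:suff} and \eqref{eq:tilt} match under the following conditions.

\begin{mydef}[Regular and Aligned Signals]
The signals are \emph{regular} for $\check\theta$ if $v_j\le\kappa C_j$ for all $j$ and some constant $\kappa$. They are \emph{aligned} for $\check\theta$ if all informative agents have the same maximizer $\lambda_j$.
\end{mydef}

Signals are regular whenever only finitely many different pairs of likelihoods occur. They are also regular if $|\xi_j|\le L$ for all $j$. In that case any two tilts with parameters in $[0,1]$ have density ratio at most $e^{2L}$, so $-c_j''\ge e^{-2L}v_j$ and $C_j\ge c_j(1/2)\ge e^{-2L}v_j/8$. Signals are aligned if the informative agents have identical likelihoods, or if each observes through a binary symmetric channel of her own quality. A Gaussian shift of $\Delta_j$ standard deviations has $c_j(\lambda)=\lambda(1-\lambda)\Delta_j^2/2$. Arbitrary Gaussian shifts are therefore both aligned and regular, with $C_j=\Delta_j^2/8$ and $\kappa=8$.

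For regular signals $V\le\kappa\Gamma$. Averaging \eqref{eq:tilt} over $X$ and summing over $n$ gives
\[
\EE_o\tau_K\ge e^{-K/2}\,Z_o\big((1+2\kappa/K)C\big).
\]
If $\beta^*>1$, the right side is infinite for large $K$. By \eqref{eq:nec}, almost surely some agent fails to reject $\check\theta$, and then \eqref{eq:spread} applies. In the other direction we use \eqref{eq:suff}, with $c(1/2)\ge C/2$ in general and with $c(\lambda)=C$ at the common maximizer for aligned signals. This completes the proof of the main result.

\begin{mytheorem}[Threshold for Almost-Sure Learning]\label{thm:main}
Consider gossip without recall on a finite or countable strongly connected network, with strictly positive likelihoods and a globally identifiable truth. Fix $\check\theta\ne\theta$ and define $\beta^*$ by \eqref{eq:beta}.
\begin{enumerate}
\item[(a)] If $\beta^*<1/2$, or if the signals are aligned and $\beta^*<1$, then almost surely every agent rejects $\check\theta$.
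\item[(b)] If the signals are regular and $\beta^*>1$, then almost surely every agent $i$ has
\[
\limsup_{t\to\infty}\frac{\mu_{i,t}(\check\theta)}{\mu_{i,t}(\theta)}=\infty,\qquad\text{and so}\qquad\liminf_{t\to\infty}\mu_{i,t}(\theta)=0 .
\]
\end{enumerate}
In particular, suppose the signals are regular and aligned for every false state. Almost surely, all agents learn if $\max_{\check\theta\ne\theta}\beta^*<1$, and no agent learns if $\max_{\check\theta\ne\theta}\beta^*>1$.
\end{mytheorem}

On a finite network $Z_i(\beta C)$ is a finite sum of finite terms. Hence $\beta^*=0$, and we recover the learning theorem of \cite{RSJ}. In general $\beta^*$ measures a sample size. If every agent draws $r$ independent signals per period, then $c_j$ and $v_j$ are multiplied by $r$ and $\beta^*$ is divided by $r$. For regular signals, some finite $r$ thus gives almost-sure rejection if and only if $\beta^*<\infty$.

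The threshold can also be read from the placement of the informative agents. Let $\mathcal A$ be the set of these agents, and let $T_k$ be the step of the walk's $k$th visit to $\mathcal A$, counting step zero. Put
\[
\gamma=\limsup_{k\to\infty}\frac1k\log\EE_iT_k\in[0,\infty].
\]
The number $N_n$ of visits before step $n$ is at most $k$ exactly when $n\le T_{k+1}$. Since $e^{-\beta N}=(1-e^{-\beta})\sum_{k\ge N}e^{-\beta k}$,
\[
Z_i(\beta\one_{\mathcal A})=\sum_{n\ge0}\EE_ie^{-\beta N_n}=(1-e^{-\beta})\sum_{k\ge0}e^{-\beta k}\,(1+\EE_iT_{k+1}).
\]
This converges for $\beta>\gamma$ and diverges for $\beta<\gamma$. So $\gamma$ does not depend on $i$, and $\beta^*=\gamma/C_0$ if $C=C_0\one_{\mathcal A}$.

If $\gamma=0$ and $\inf_{\mathcal A}C_j>0$, then $\beta^*=0$ by monotonicity. If $\gamma>0$, identical binary sensors on $\mathcal A$ with $0<C_0<\gamma$ have $\beta^*>1$.

Finally, let $\mathcal A$ be finite, so that the signals are regular. If $P$ is positive recurrent, then $\EE_iT_k=O(k)$ and $\beta^*=0$. Otherwise $\EE_iT_2=\infty$ for some $i\in\mathcal A$. Indeed, an irreducible chain is positive recurrent if its return time to a finite set has finite mean from every point of that set \cite[Ch.~5]{Bre}. Then $\gamma=\infty$, and $\beta^*=\infty$ because $C$ is bounded. Theorem~\ref{thm:main} now yields the following.

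\begin{mycorollary}[Placement of Informative Agents]\label{cor}
Under the standing assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] Let the informative agents share one pair of likelihoods, with Chernoff information $C_0$. Almost surely, all agents reject $\check\theta$ if $C_0>\gamma$, and none does if $C_0<\gamma$.
\item[(ii)] All agents reject $\check\theta$ almost surely, for every signal structure with informative set $\mathcal A$ and $\inf_{\mathcal A}C_j>0$, if and only if $\gamma=0$.
\item[(iii)] Let $\mathcal A$ be finite. Almost surely, all agents reject $\check\theta$ if $P$ is positive recurrent, and none does otherwise.
\end{enumerate}
\end{mycorollary}

By \eqref{eq:laplace}, $S_{i,t}\to\infty$ in probability on every recurrent network. So on a null recurrent network with finitely many informative agents, beliefs converge to the truth in probability, although almost surely no agent learns.

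\paragraph*{The Rate} Let $P$ be positive recurrent with stationary distribution $\pi$, and put
\[
D_j=\EE\xi_j=D_{KL}\big(\ell_j(\cdot\mid\theta)\,\|\,\ell_j(\cdot\mid\check\theta)\big)\in[0,\infty].
\]
Because the walk changes with $t$, the ergodic theorem for a single chain does not directly give an almost-sure rate. We use subadditivity instead. Fix an agent $o$ and let
\[
\mathcal B_t=\{X^{o,t+n}_n:\ n\ge0\}.
\]
These are the agents whose time-$t$ beliefs are ever inherited by $o$. They form a slice of the bridge graph of \cite{BHM}. The set $\mathcal B_t$ contains $o$ and depends only on the choices after time $t$. A walk from $(j,t)$ with $j\in\mathcal B_t$ lies in $\mathcal B_r$ at every time $r\le t$.

If $j\in\mathcal B_t$ and $n$ is the least index that witnesses this, the walk from $(o,t+n)$ avoids $o$ at steps $1,\dots,n$. As in \cite[Prop.~2.13]{BHM}, the excursion formula for $\pi$ \cite[Sec.~1.7]{Nor} gives
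\begin{equation}\label{eq:slice}
\PP\{j\in\mathcal B_t\}\le\sum_{n\ge0}\PP_o\{X_n=j,\ X_1,\dots,X_n\ne o\}=\pi_j/\pi_o .
\end{equation}
In particular $\mathcal B_t$ is almost surely finite.

Let $f_{j,t}=f(\xi_{j,t})$, where $\sum_j\pi_j\EE|f_{j,0}|<\infty$, and write $\bar f=\sum_j\pi_j\EE f_{j,0}$. For $r<t$ set
\[
U_{r,t}=\max_{j\in\mathcal B_t}\ \sum_{m<t-r}f_{X^{j,t}_m,\,t-m}.
\]
This family is a shift-covariant function of the i.i.d.\ sequence $(\omega_t)$, and $U_{q,t}\le U_{q,r}+U_{r,t}$ for $q<r<t$. By \eqref{eq:slice} and the independence of $\mathcal B_1$ and $s_1$, we have $\EE|U_{0,1}|\le\sum_j(\pi_j/\pi_o)\EE|f_{j,1}|<\infty$. Under these conditions Kingman's theorem \cite{Kin} says that $U_{-1,t}/t$ converges almost surely to a constant in $[-\infty,\infty)$.

To identify the constant, note that $U_{-1,t}$ has the law of $U_{-t-1,0}$. The latter is a maximum over finitely many walks that do not change with $t$. Along each of them the average of $f$ tends to $\bar f$, by the strong law applied to the excursions of the walk. So the constant is $\bar f$. Since $o\in\mathcal B_t$, applying this to both $f$ and $-f$ gives
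\[
\frac1t\sum_{m\le t}f_{X^{o,t}_m,\,t-m}\longrightarrow\bar f\qquad\text{almost surely}.
\]
Now $\EE\xi_j^-\le\EE e^{-\xi_j}\le1$, so $\EE|\xi_j|\le D_j+2$. If $\sum_j\pi_jD_j<\infty$, take $f(x)=x$. Otherwise take $f(x)=\min(x,L)$ and let $L\to\infty$. By \eqref{eq:walk} we have proved the following.

\begin{mytheorem}[Almost-Sure Rate]\label{thm:rate}
If $P$ is irreducible and positive recurrent, then almost surely, for every agent $i$ and every $\check\theta\ne\theta$,
\[
\lim_{t\to\infty}\frac1t\log\frac{\mu_{i,t}(\check\theta)}{\mu_{i,t}(\theta)}=-\sum_{j\in\mathcal V}\pi_j\,D_{KL}\big(\ell_j(\cdot\mid\theta)\,\|\,\ell_j(\cdot\mid\check\theta)\big),
\]
whether the sum is finite or infinite.
\end{mytheorem}

This argument used only $\EE e^{-\xi_j}\le1$, so Theorem~\ref{thm:rate} also holds when likelihoods may vanish.

\begin{myexample}An Inverse-Square Law on the Lattice.\end{myexample}

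Let $\mathcal V=\mathbb Z^d$, let each agent choose uniformly among her $2d$ neighbors, and let $\Theta=\{\theta,\check\theta\}$. Agent $x$ observes a Gaussian shift of $\Delta_x$ standard deviations, where $|x|\Delta_x\to\Delta\in(0,\infty)$ as $|x|\to\infty$. We show that $\beta^*=8/\Delta^2$. Hence, in every dimension, almost surely all agents learn if $\Delta>2\sqrt2$ and none does if $\Delta<2\sqrt2$.

Put $u(x)=|x|^2$ and $Q=Q_{\beta C}$. Since $Pu=u+1$,
\[
Qu(x)-u(x)\longrightarrow1-\beta\Delta^2/8\qquad\text{as }|x|\to\infty .
\]
If $\beta\Delta^2>8$, then $\delta\one\le u-Qu+A\one_{\mathcal H}$ for some $\delta,A>0$ and a finite set $\mathcal H$. Applying $Q^n$ and summing gives $\delta Z(\beta C)\le u+AG_{\beta C}\one_{\mathcal H}<\infty$.

If $\beta\Delta^2<8$, then $Qu\ge u$ outside a ball $\mathcal H=\{|x|\le\rho\}$. Start the walk at $x\notin\mathcal H$, and suppose that its lifetime $\zeta_0$ has finite mean. Let $\zeta$ be the minimum of $\zeta_0$ and the entrance time to $\mathcal H$. The martingale $X_{n\wedge\zeta}$ has second moments at most $|x|^2+\EE\zeta$, so $\sup_nu(X_{n\wedge\zeta})$ is integrable by Doob's inequality. The process $u(X_{n\wedge\zeta})\one_{\{\zeta_0>n\wedge\zeta\}}$ is a submartingale that starts at $|x|^2$ and has limit at most $\rho^2$. Dominated convergence gives $|x|\le\rho$, a contradiction. So $Z(\beta C)=\infty$.

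\begin{myexample}\label{ex:gap}Why Alignment Is Needed.\end{myexample}

We construct a network with regular signals and $\beta^*<1$, and two joint laws for the choices that have the same matrix $P$. Under the first law all agents learn almost surely, and under the second almost surely none does. Thus, in the model of Section~\ref{sec:model}, no condition on $P$ and the individual likelihoods is necessary and sufficient for all regular signals.

Let $\Theta=\{\theta,\check\theta\}$. A type~A signal is binary. Under $\theta$ its log-likelihood ratio is $20$ with probability $p$ and $-60$ otherwise, where $pe^{-20}+(1-p)e^{60}=1$. As $1-p\le e^{-60}$, its transform $\varphi(\lambda)=pe^{-20\lambda}+(1-p)e^{60\lambda}$ satisfies $\varphi(3/4)\le2e^{-15}\le e^{-14}$. A type~B signal is obtained by exchanging the two likelihoods. Its transform is $\varphi(1-\lambda)$, and its log-likelihood ratio is $-20$ with probability $pe^{-20}$.

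The network has a hub $o$ and a loop for each $k\ge1$:
\begin{itemize}
\item The hub chooses $a_k$ with probability $2^{-k}$, and $a_k$ always chooses $h_{k,1}$.
\item For $m\ge1$, agent $h_{k,m}$ chooses $b_k$ with probability $e^{-12k}$, and $h_{k,m+1}$ otherwise.
\item From $b_k$ the walk returns to $o$ deterministically, through $L_k=\lceil e^{22k}\rceil$ intermediate agents.
\end{itemize}
In each period $a_k$ observes $k$ independent type~A signals and $b_k$ observes $k$ independent type~B signals. No one else is informative, and signals are independent across agents. The ratio $v_j/C_j$ is the same for all informative agents, so the signals are regular. Note that $S_{b_k,r}=\xi_{b_k,r}$ for $0\le r\le L_k$. Since $C_{a_k}=C_{b_k}\ge14k$, summing the Green function over the loops gives
\[
Z_o(0.9\,C)\le G_{0.9C}(o,o)\Big[1+\sum_k\big(2^{-k}+(e^{12k}+1)e^{-12.6k}+L_ke^{-25.2k}\big)\Big]<\infty ,
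\]
so $\beta^*\le0.9$.

\emph{Shared coins.} For each $k$ and each time, let a single coin decide for all the $h_{k,m}$, with heads meaning that they choose $b_k$. All other choices are independent. Put $G=G_{c(3/4)}$ and $g=G(o,o)<\infty$. Then
\[
G(o,a_k)=g2^{-k},\qquad\sum_mG(o,h_{k,m})\le ge^{-2k},\qquad G(o,b_k)\le ge^{-14k}.
\]
By \eqref{eq:walk}, for every $j$ and $r\ge0$,
\begin{equation}\label{eq:through}
\EE\Big\{\sum_{t\ge r}e^{-3S_{o,t}/4}\,\one_{\{X^{o,t}_{t-r}=j\}}\ \Big|\ \mathcal F_r\Big\}=G(o,j)\,e^{-3S_{j,r}/4}.
\end{equation}
Split $\sum_te^{-3S_{o,t}/4}$ according to the position at time $0$ of the walk from $(o,t)$. The terms for which this position is $o$, some $a_k$ or some $h_{k,m}$ have finite total mean, by \eqref{eq:through} with $r=0$.

For every other term, the walk visits some $b_k$ at a time $r\in[0,L_k]$, and coin $k$ shows heads at time $r+1$. The terms with $\xi_{b_k,r}\ge12k$ have total mean at most $\sum_k(L_k+1)ge^{-14k}e^{-9k}<\infty$. Markov's inequality with exponent $1/4$ gives $\PP\{\xi_{b_k}<12k\}\le e^{3k}\varphi(3/4)^k\le e^{-11k}$. So the expected number of pairs $(k,r)$ with $0\le r\le L_k$, heads at time $r+1$ and $\xi_{b_k,r}<12k$ is at most
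\[
\sum_k(L_k+1)e^{-12k}e^{-11k}<\infty .
\]
Almost surely there are finitely many such pairs, and each contributes a finite amount by \eqref{eq:through}. Hence $S_{o,t}\to\infty$ almost surely, and by \eqref{eq:spread} all agents learn.

\emph{Independent coins.} Now let all choices be independent. Fix a large $k$ and consider the times $t\in(L_k/2,L_k]$. If the walk from $(o,t)$ first steps to $a_k$ and reaches $b_k$ at a nonnegative time, call that time $r_t$. Otherwise $r_t$ is undefined. It is defined with probability at least $2^{-k-1}$, because $L_ke^{-12k}\to\infty$. The $r_t$ are independent, since $r_t$ depends only on $\sigma_{t,o}$ and on the choices of the $h_{k,m}$ at the times $t-1-m$. Also $\sum_t\PP\{r_t=r\}\le1$ for each $r$, since the law of the delay does not depend on $t$.

Let $J_t$ indicate that $r_t$ is defined, $\xi_{a_k,t-1}=20k$ and $\xi_{b_k,r_t}=-20k$. When $J_t=1$ we have $S_{o,t}=0$. Given that $r_t$ is defined, $J_t=1$ with probability $\eta_k=(p^2e^{-20})^k\ge e^{-21k}$. So $F_k=\sum_tJ_t$ satisfies $\EE F_k\ge(e/2)^k/4$. For $t\ne t'$, the two events use different signals unless $r_t=r_{t'}$, which gives
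\[
\EE\{J_tJ_{t'}\}\le\EE J_t\,\EE J_{t'}+\eta_k\PP\{r_t=r_{t'}\}.
\]
Summing yields $\operatorname{Var}F_k\le2\EE F_k$, and therefore $\PP\{F_k=0\}\le2/\EE F_k$. This is summable in $k$, so almost surely $S_{o,t}=0$ infinitely often. By \eqref{eq:spread}, no agent learns.

\section{Concluding Remarks}\label{sec:end}

On a countable strongly connected network, almost-sure learning without recall depends on the expected lifetime of a random walk killed according to Chernoff information. For regular and aligned signals we found the exact threshold, and it does not depend on how choices or signals are correlated across agents. With finitely many informative agents the criterion reduces to positive recurrence. On positive recurrent networks the rate is the stationary average of the relative entropies, as on finite ones.

Two cases are not settled by the value of $\beta^*$. One is the critical value $\beta^*=1$ for aligned signals. The other is the window $1/2\le\beta^*\le1$ for signals that are not aligned. Example~\ref{ex:gap} shows that a criterion covering this window must take into account how the backward walks coalesce.

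\end{document}
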